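\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{prob}[thm]{Question}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Riid}{R^{\mathrm{iid}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Br}{Br}
\DeclareMathOperator{\Update}{Update}
\DeclareMathOperator{\Ladder}{LadderRank}

\title{Online Ranking with Symmetric Feedback: Minimax Regret,\\ Knockout Tournaments and I.I.D.\ Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A system repeatedly ranks $n$ items, observes a vector of relevance values, and pays according to the positions it gave to the relevant items. We allow any monotone position weights and any family of feedback vectors that is closed under relabeling the items. We determine the minimax regret of every such game, at every horizon, up to a universal constant factor. The worst adversary runs knockout tournaments among the items.

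Lower bounds for these games are usually proved with i.i.d.\ feedback. We show that this method loses at most a factor of $O(\log\log n)$, and that there are games in which it loses $\Omega(\log\log n)$. The same sharp factor holds for online linear optimization with arbitrary symmetric norms. For linear and DCG weights the factor is constant. For convex gain weights and sparse nonnegative relevance, we attain the minimax rate with a polynomial time algorithm that knows neither the family nor the horizon.
\end{abstract}

\section{Introduction}
An online ranking problem is specified by two modeling decisions. The first is how much each position in the list is worth. The second is what the users may report: one click, several clicks, graded ratings under a budget, rare complaints, or a mixture of these. Typically the possible reports do not depend on the names of the items.

Ailon \cite{Ailon} studied linear position weights with at most $k$ clicks per step. He obtained regret $O(n^{3/2}\sqrt{Tk})$ over $T$ steps, and matched it using i.i.d.\ clicks. He then asked for the minimax regret under a given monotone weight function and a given family of feedback vectors \cite[Question 8.2]{Ailon}. We answer this for all families that are closed under relabeling. We also determine how far the i.i.d.\ method of proving lower bounds can be trusted.

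\subsection{Main Results}
Theorem~\ref{thm:main} gives a formula for the minimax regret. It is correct up to a factor that does not depend on $n$, $T$, the weights or the family. Feedback may be graded or signed, and the family need not be closed under negation.

Theorems~\ref{thm:iid} and~\ref{thm:gap} show that the largest possible ratio between adversarial and i.i.d.\ regret is $\Theta(\log\log n)$. Theorem~\ref{thm:norms} proves the same for online linear optimization in which the action set and the feedback set are balls of any two symmetric norms. Theorem~\ref{thm:alg} gives an efficient, parameter-free algorithm for convex gain weights and sparse nonnegative feedback. Outside that case our upper bound uses the minimax theorem, and we make no claim about running time.

\subsection{Main Techniques}
The analysis in \cite{Ailon} splits the linear loss into two-item games, all played at once. For general weights, two-item games still account for the whole regret, but they have to be played in sequence. The adversary pairs up some candidates, lets each pair compete for a while, discards the losers and repeats. Several such tournaments run in different parts of the list.

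The learner follows a regularized leader. Its regularizer is built from a ladder of thresholds, each of which is raised by the observed noise and pushed up by the threshold below it. Tracing the pushes backward in time produces a tournament whose value bounds the regret.

An i.i.d.\ adversary cannot discard losers. It can nevertheless imitate $r$ consecutive rounds by using $2^r$ times as many candidates. This groups the $\log n$ rounds into $\log\log n$ batches, any one of which it can imitate.

\section{Definitions and Problem Statement}\label{sec:def}
The items are $[n]$, with $n\ge2$. The letters $c,C$ denote positive universal constants, and $\asymp$ is equality up to such constants. We write $\log$ for $\log_2$, $y^\pm$ for the positive and negative parts of a vector, and $\Top_m(y)$ for the sum of its $m$ largest coordinates.

Let $S\subset\R^n$ be nonempty, compact and closed under permutations of coordinates. At step $t$ the learner outputs a random ranking $\pi_t$, observes $s_t\in S$, and loses $\sum_i z(\pi_t(i))s_{t,i}$, where $z$ is nondecreasing. Equivalently, it gains $\ip{w_{\pi_t}}{s_t}$, where $w_p=z(n)-z(p)$ and $w_\pi=(w_{\pi(i)})_i$. Let $\mathcal P(w)=\conv\{w_\pi\}$ and $h_w(y)=\max_\pi\ip{w_\pi}{y}$. Adding a constant vector to $w$ or to $s_t$ does not affect regret.

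Let $R_T(w,S)$ be the minimax expected regret against the best fixed ranking. By minimax duality \cite{AABR},
\begin{equation}\label{eq:dual}
R_T(w,S)=\sup\ \E\Big[h_w\Big(\sum_{t=1}^T s_t\Big)-\sum_{t=1}^T h_w(\E_{t-1}s_t)\Big],
\end{equation}
where the supremum is over $S$-valued random processes and $\E_{t-1}$ conditions on the past. Let $\Riid_T(w,S)$ be the same supremum over i.i.d.\ processes. Call a vector \emph{feasible} if it lies in $\conv S+\R\one$. By unbiased rounding and Jensen's inequality, allowing feasible vectors changes neither supremum, and in (\ref{eq:dual}) the past may include auxiliary randomness.

\paragraph{The two halves of the list.} Let $\bar n=\lfloor n/2\rfloor$ and
\[ w^\top_p=(w_p-w_{\bar n+1})^+,\qquad w^\bot_p=(w_{\bar n+1}-w_{n+1-p})^+ .\]
Both are nonincreasing and vanish for $p>\bar n$. If $\sum_iy_i=0$, then $h_w(y)=h_{w^\top}(y)+h_{w^\bot}(-y)$.

\paragraph{Designs.} Let $s^\circ$ be $s$ minus the average of its coordinates, and put
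\[ A=\conv\{a:0\le a\le (s^\circ)^+,\ s\in S\},\qquad B=\conv\{b:0\le b\le (s^\circ)^-,\ s\in S\}.\]
A \emph{design} is a sequence $\xi_1,\dots,\xi_T$ of one of two kinds. In a \emph{reward design} the $\xi_t$ are deterministic vectors in $A$. In a \emph{penalty design} they are independent random vectors in $B$ with $\E\xi_t\in A$. The last condition says that the penalized items can be compensated on average, so that they remain in contention.

\paragraph{The value of a tournament.} For $x\geq 0$ let $\phi_u(x)=\min(x,x^2/u)$, with $\phi_0(x)=x$. Note that $\phi_0\le u+\phi_u$. For continuous nonincreasing $F:[0,\infty)\to[0,\infty)$, let $\fix F$ be the solution of $F(u)=u$. It lies between $u$ and $F(u)$ for every $u$.

Let $L=\lfloor\log n\rfloor-1$, so that $n/4<2^L\le n/2$. For each \emph{level} $0\le j\le L$ let $\mathcal B_j=\{2^j,\dots,2^{j+1}-1\}$. Given a design, define
\begin{equation}\label{eq:K}
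D_j(I)=\fix\Big(u\mapsto\sum_{t\in I}2^{-j}\sum_{i\in\mathcal B_j}\E\phi_u(\xi_{t,i})\Big),\qquad
K_k=\max_{I_L<\dots<I_k}\ \sum_{j=k}^L D_j(I_j).
\end{equation}
The maximum is over disjoint, possibly empty, time intervals, with higher levels coming earlier. Think of $D_j(I)$ as the winning margin in a round of $2^j$ matches played during $I$. For example, if $\xi_t$ equals a number $\alpha_t$ throughout $\mathcal B_j$, then $D_j(I)=(\sum_{t\in I}\alpha_t^2)^{1/2}$. Thus $K_k$ is the total margin in a tournament that ends with $2^k$ winners. Finally, for nonnegative nonincreasing $w$, let
\begin{equation}\label{eq:W}
W_T(w,S)=\sup_{\text{designs}}\ \sum_{k=0}^L 2^k w_{2^k}K_k .
\end{equation}

\section{The Regret Formula, the Algorithm and Their Guarantees}\label{sec:results}

\begin{thm}\label{thm:main}
For all $n,T,w$ and $S$,
\[ R_T(w,S)\asymp W_T(w^\top,S)+W_T(w^\bot,-S).\]
\end{thm}

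Let $\rho(w)$ be the least integer $\rho\ge16$ such that $\Top_{\rho m}(v)\ge2\Top_m(v)$ for $v\in\{w^\top,w^\bot\}$ and all $1\le m\le n/\rho$. Clearly $\rho(w)\le n+16$.

\begin{thm}\label{thm:iid}
For all $n,T,w$ and $S$,
\[ \Riid_T(w,S)\le R_T(w,S)\le C\log\log\rho(w)\cdot\Riid_T(w,S).\]
\end{thm}

\begin{thm}\label{thm:gap}
For every large $n$ there are $w$, a finite family $S\subset\R_+^n$ and $\Lambda\asymp\log\log n$ such that, for all large $T$,
\[ R_T(w,S)\ge c\Lambda\sqrt{\Lambda T}\qquad\text{and}\qquad\Riid_T(w,S)\le C\sqrt{\Lambda T}.\]
Moreover, following the leader has expected regret at most $C\sqrt{\Lambda T}$ against every i.i.d.\ source on $S$.
\end{thm}
The last sentence shows that the gap does not come from the learner knowing the source.

We now describe the algorithm. Fix a nonzero, nonnegative, nonincreasing $w$.

\paragraph{Segments.} Let $Z=\sum_pw_p$, $Z_j=\Top_{2^j}(w)$ and $\lambda_j=Z_j/2^j$. Then $\lambda_j/2\le\lambda_{j+1}\le\lambda_j$ and $Z/n\le\lambda_L\le4Z/n$. Let $j^*$ be the first level with $\lambda_j\le64Z/n$. Put $i_1=0$. While $i_e<j^*$, let $i_{e+1}$ be the first level $j>i_e$ such that either $j=j^*$, or both $Z_j\ge2Z_{i_e}$ and $\lambda_j\le\lambda_{i_e}/2$. This ends with $i_{q+1}=j^*$ for some $q\geq0$. The \emph{segments} are $J_e=[i_e,i_{e+1})$ for $e\le q$, and $J_{q+1}=[j^*,L]$.

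A segment $e\le q$ is \emph{steep} if $Z_{\max J_e}<2Z_{i_e}$. All other segments are \emph{flat}. On a flat segment $\lambda_j$ varies by a factor of at most $2$, or at most $64$ if it is the last one. Let $k_e=i_e$ for steep $e$ and $k_e=\max J_e$ for flat $e$. Put
\[ M_e=Z_{k_e},\qquad J'_e=\{j\in J_e:j\ge k_e\}.\]

\paragraph{Tiers.} For $e\le q$, let $r_e$ be the least positive integer with $4^{r_e}\lambda_{i_{e+1}}\ge\lambda_{i_e}$. Then $r_e\le|J_e'|$. The \emph{tiers} of $e$ are the levels $j=k_e+d$ with $0\le d<r_e$, and $d$ is the \emph{depth} of $j$. Let $\tau_j=4^{r_e-1-d}\lambda_{i_{e+1}}$. Let $\chi_j$ be the function that is $0$ up to $\tau_j$, is $1$ from $8\tau_j$ on, and is linear in between. The last segment has the single tier $L$, of depth $0$, with $\tau_L=\lambda_{j^*}$ and $\chi_L(x)=\min(1,x/(2\tau_L))$. In all cases
\begin{equation}\label{eq:tau} 2^j\tau_j\le64\cdot2^{-d}M_e .\end{equation}

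Each number $x\in[0,w_1]$ is assigned a tier $j(x)$. If $x\le2\lambda_{j^*}$, it is $L$. Otherwise $2\lambda_{i_{e+1}}<x\le2\lambda_{i_e}$ for a unique $e$, and $j(x)$ is the tier of $e$ with $2\tau_j<x\le8\tau_j$.

\paragraph{The regularizer.} The state consists of a threshold $G_j$ for each tier and a number $U_e$ for each segment. Write $G_{j\oplus1}$ for $G_{j+1}$ if $j+1$ is a tier of the same segment as $j$, and for $0$ otherwise. The updates maintain $G_j\ge G_{j\oplus1}$. Define $\Psi_{G,U}(x)=\sum_i\psi(x_i)$, where $\psi(0)=0$ and
\[ \psi'=112\sum_e\ \sum_{\text{tiers }j=k_e+d\text{ of }e}\big(G_j-G_{j\oplus1}+(2/3)^dU_e\big)\chi_j .\]
This function is convex. It is nondecreasing in each $U_e$, and also in each $G_j$, whose coefficient in the sum is $\chi_j-\chi_{j-1}\ge0$ (or $\chi_j$ at depth $0$).

\begin{algorithm}[t]
\caption{$\Ladder(w)$}
\begin{algorithmic}[1]
\STATE set $y=0$, $G=0$, $U=0$
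\FOR{$t=1,2,\dots$}
\STATE let $x_t$ maximize $\ip xy-\Psi_{G,U}(x)$ over $\mathcal P(w)$
\STATE output a random $\pi_t$ with $\E w_{\pi_t}=x_t$, and observe $s_t\ge0$
\STATE set $y=y+s_t$ and then $(G,U)=\Update(G,U,y,s_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\Update(G,U,y,\xi)$. The vector $\xi\geq0$ may be random, and only its law is used.}
\begin{algorithmic}[1]
\FOR{each tier $j$, in decreasing order}
\STATE let $f_j(u)$ be the $2^j$-th largest of the numbers $\E\phi_u(\xi_i)$
\STATE set $g_j=(G_j-G'_{j\oplus1})^+$ and $G'_j=\max\{G'_{j\oplus1},\,G_j+f_j(g_j)\}$
\ENDFOR
\STATE let $\tilde x$ maximize $\ip xy-\Psi_{G',U}(x)$ over $\mathcal P(w)$
\FOR{each segment $e$}
\STATE let $F_e(u)=2^{-k_e}\max_H\sum_{i\in H}\E\phi_u(\xi_i)$, over sets $H$ of at most $2^{k_e}$ items $i$ for which $j(\tilde x_i)$ is a tier of $e$
\STATE set $U'_e=U_e+F_e(U_e)$
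\ENDFOR
\STATE return $(G',U')$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:alg}
Suppose that $w$ is convex, and that the vectors in $S$ are nonnegative with at most $n/2$ nonzero coordinates. Then for every $T$, the expected regret of $\Ladder(w)$ is at most $CR_T(w,S)$.
\end{thm}
Linear, DCG, reciprocal rank and top-1 gains are all convex. A step of the algorithm requires sorting, two separable piecewise quadratic convex programs over $\mathcal P(w)$, and a decomposition of $x_t$ into vertices. All of these take polynomial time.

\section{Comparison With Previous Work}\label{sec:compare}
The closest work is \cite{Ailon}, which treats linear weights and announces an upper bound for polynomial weights with $k$ clicks. The algorithms of \cite{KV,HW,SHKTN} apply to general weights, and \cite{KWK,CH} give optimal rates for choosing a subset of fixed size under coordinatewise bounded feedback. Negrea, Terenin and Farina \cite{NTF} bound the regret of Gaussian perturbed leaders for general feedback sets. These results do not come with a matching lower bound for each family.

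For top-1 weights the game is prediction with expert advice. Kwon and Perchet \cite{KP} showed that $k$-sparse gains and $k$-sparse losses have different rates, namely $\sqrt{T\log k}$ and $\sqrt{Tk\log n/n}$. Our two kinds of design generalize this distinction. Barman, Gopalan and Saha \cite{BGS} treat several other structured families.

\paragraph{The online linear optimization view.} For centrally symmetric feedback sets, sequential Rademacher complexity characterizes regret \cite{RST}, and a nearly optimal regularizer exists \cite{SST,GSJ}. These characterizations optimize over all martingales or all regularizers. In (\ref{eq:W}) nothing depends on the history of play, and one-sided families such as clicks are covered.

\paragraph{Comparison of lower bounds.} The comparison between i.i.d.\ and general processes in (\ref{eq:dual}) was raised in \cite{AABR}. Without symmetry the ratio is of order $\sqrt{\log n}$ already for $n$ threshold classifiers, whose VC dimension is $1$ and whose Littlestone dimension is about $\log n$. We know of no earlier sharp bound under symmetry.

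\paragraph{Borrowed ideas.} Adversaries that halve a set of experts in phases are classical, see \cite{BPS}. The fixed point in (\ref{eq:K}) is Klass's approximation to the first absolute moment of a sum \cite{Klass}. The segments are a standard discretization of a concave function from interpolation theory \cite{BK}. The update of $U_e$ is a self-tuning rule like that of \cite{REGK}. Lemma~\ref{lem:pack} is a Carleson packing argument.

\section{Implications for DCG, Experts and Symmetric Norms}

\begin{cor}
For linear weights, and for the DCG gains $1/\log(p+1)$, we have $R_T\asymp\Riid_T$ for all $S$ and $T$.
\end{cor}
\begin{proof}
For both halves of the linear weights and the bottom half of DCG, $\Top_m\asymp m\Top_1$. For the top half of DCG, $\Top_m\asymp m\log(2n/m)/(\log(2m)\log n)$. Hence $\rho(w)\le C$.
\end{proof}

\begin{cor}
Let $w=(1,0,\dots,0)$. Let $v_j$ be the supremum of $2^{-j}\sum_{i\in\mathcal B_j}\E\xi_i^2$ over the vectors $\xi$ allowed in a design. Then $R_T\asymp(T\sum_jv_j)^{1/2}$ for all $T\ge T_0(S)$.
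\end{cor}
\begin{proof}
We have $D_j(I)\le\sqrt{|I|v_j}$, and for long $I$ this is attained up to a constant. Apply Cauchy--Schwarz for the upper bound. For the lower bound take $|I_j|$ proportional to $v_j$, and keep the better of the two kinds of design.
\end{proof}
For $k\le n/2$, sparse gains have $v_j\asymp\min(1,k2^{-j})$ and sparse losses have $v_j\asymp k/n$. This recovers both rates of \cite{KP}.

The factor $\log\log n$ is not special to permutahedra. Define $R_T(\mathcal X,S)$ and $\Riid_T(\mathcal X,S)$ as before, with an action set $\mathcal X$ in place of $\mathcal P(w)$.

\begin{thm}\label{thm:norms}
If $\mathcal X,S\subset\R^n$ are compact and closed under permutations and sign changes of coordinates, then for all $T$,
\[ R_T(\mathcal X,S)\le C\log\log(n+16)\cdot\Riid_T(\mathcal X,S).\]
The order $\log\log n$ cannot be improved.
\end{thm}

\section{Proof of Theorem~\ref{thm:main}: The Upper Bound}\label{sec:upper}
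We use two standard facts about majorization \cite{MOA}. Suppose $\Top_m(x)\le\Top_m(y)$ for all $m$. If the total sums are equal, then $x$ is a convex combination of permutations of $y$. If instead $x,y\ge0$, then $x$ is coordinatewise at most such a combination. In particular, $x\geq 0$ and $y\in A$ imply $x\in A$.

\begin{lem}\label{lem:AB}
All vectors in $A$ and in $-B$ are feasible. For $s\in S$, the vector $\frac1n\|(s^\circ)^+\|_1\one=\frac1n\|(s^\circ)^-\|_1\one$ lies in $A\cap B$.
\end{lem}
\begin{proof}
Let $0\le a\le(s^\circ)^+$, and let $s^\circ$ have $k$ positive coordinates. For $m\le k$, clearly $\Top_m(a^\circ)\le\Top_m(s^\circ)$. For $m>k$, concavity in $m$ gives
\[ \Top_m(a^\circ)\le\tfrac{n-m}n\|a\|_1\le\tfrac{n-m}{n-k}\Top_k(s^\circ)\le\Top_m(s^\circ).\]
So $a$ is feasible. Apply this to $-S$ for the claim about $B$. The last claim follows by averaging over permutations.
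\end{proof}

\subsection{Schedules}
We first restate $W_T$ in terms of segments. A \emph{schedule} for a design chooses, for each segment $e$, disjoint time intervals $I_j$ for $j\in J'_e$, with higher levels coming earlier. For each $t\in I_j$ it also chooses a set $H_{t,j}$ of at most $2^j$ coordinates. Sets used at the same time must be disjoint. The \emph{value} of the schedule is $\sum_eM_e\sum_{j\in J_e'}d_j$, where
\[ d_j=\fix\Big(u\mapsto\sum_{t\in I_j}2^{-j}\sum_{i\in H_{t,j}}\E\phi_u(\xi_{t,i})\Big).\]
Let $W^*$ be the supremum of the value over designs and schedules.

\begin{lem}\label{lem:sched} $W^*\asymp W_T(w,S)$.\end{lem}
\begin{proof}
Since $w$ is nonincreasing,
\begin{equation}\label{eq:cond} Z_j\le\sum_{k\le j}2^kw_{2^k}\le2Z_j .\end{equation}
Given a schedule, permute each $\xi_t$ so that $H_{t,j}\subseteq\mathcal B_j$. The value is then at most $\sum_eM_eK_{k_e}$. We have $M_{e+2}\ge2M_e$ whenever $e+2\le q$, so $\sum_{e:k_e\le j}M_e\le5Z_j$. As $K_k$ is nonincreasing in $k$, summation by parts gives $W^*\le5W_T$.

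Conversely, fix a design, and let $K^{(e)}$ be the maximum in (\ref{eq:K}) using only the levels in $J_e$. By (\ref{eq:cond}),
\[ \sum_k2^kw_{2^k}K_k\le4\sum_{e\text{ steep}}M_eK^{(e)}+128\sum_{e\text{ flat}}M_e\sum_{j\in J_e}2^{j-k_e}D_j([T]).\]
The steep terms, and the flat terms with $j=k_e$, are accounted for by a schedule with $H_{t,j}=\mathcal B_j$. For the others, use a second schedule. For flat $e$ it takes $I_{k_e}=[T]$, and lets $H_{t,k_e}$ be the union of the $\mathcal B_j$ over $j\in J_e\setminus\{k_e\}$. With $d=d_{k_e}$,
\[ 2^jD_j([T])\le2^jd+\sum_t\sum_{i\in\mathcal B_j}\E\phi_d(\xi_{t,i}).\]
Summed over these $j$, the right side is at most $2\cdot2^{k_e}d$.
\end{proof}

\subsection{The Potential}
Let $\Phi_{G,U}(y)=\max_{x\in\mathcal P(w)}\{\ip xy-\Psi_{G,U}(x)\}$. For a call to $\Update$, write $\Phi=\Phi_{G,U}$, $\Phi'=\Phi_{G',U'}$ and $\Delta=\sum_eM_e(U_e'-U_e)$.

\begin{lem}\label{lem:step}
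(a) Let $a\ge0$ and let $x$ attain $\Phi(y)$. After $\Update(G,U,y+a,a)$,
\[ \Phi'(y+a)\le\Phi(y)+\ip xa+C\Delta .\]
(b) Let $b\ge0$ be a bounded random vector. After $\Update(G,U,y+\E b,b)$,
\[ \E\,\Phi'(y+\E b-b)\le\Phi(y)+C\Delta .\]
\end{lem}
\begin{proof}
For a tier $j$ of depth $d$ in segment $e$, let $\gamma_j=g_j+(2/3)^dU_e$. The number $g_j$ is at most both $G_j-G_{j\oplus1}$ and $G'_j-G'_{j\oplus1}$. Hence, for both $\Psi_{G,U}$ and $\Psi_{G',U}$, and for $j=j(\tilde x_i)$, we have $\psi''\ge16\gamma_j/\tau_j$ almost everywhere on $[(\tilde x_i-\tau_j)^+,\tilde x_i]$.

Let $x'\in\mathcal P(w)$ and $\delta=\tilde x_i-x'_i\le8\tau_j$. If $\delta\ge0$, the Bregman divergence of $\psi$ between $\tilde x_i$ and $x_i'$, in either order, is at least $8\gamma_j\min(\delta,\tau_j)^2/\tau_j\ge\gamma_j\delta^2/(8\tau_j)$. Moreover, $\delta\xi_i-\gamma_j\delta^2/(8\tau_j)\le8\tau_j\phi_{\gamma_j}(\xi_i)$. So if $\Br$ is the divergence between $\tilde x$ and $x'$, for either regularizer and in either order, then
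\begin{equation}\label{eq:stab}
\ip{\tilde x-x'}{\xi}-\Br\le Q:=\sum_i8\tau_{j(\tilde x_i)}\phi_{\gamma_{j(\tilde x_i)}}(\xi_i).
\end{equation}

Let $\Omega=\Psi_{G',U}(\tilde x)-\Psi_{G,U}(\tilde x)$. We claim that
\begin{equation}\label{eq:pay} \E Q\le\Omega+C\Delta .\end{equation}
Every item contributes a nonnegative amount to $\Omega$. An item in a tier $j\ne L$ contributes at least
\[ 112(G'_j-G_j)\int_{\tau_j}^{2\tau_j}\chi_j=8\tau_j(G_j'-G_j)\ge8\tau_jf_j(g_j).\]
This pays for its term in $\E Q$ unless $\E\phi_{g_j}(\xi_i)>f_j(g_j)$, which holds for fewer than $2^j$ items. Tier $L$ has at most $n\le4\cdot2^L$ items. So each tier has at most $4\cdot2^j$ unpaid items. Since $\phi_{\gamma_j}\le(3/2)^d\phi_{U_e}$, their terms total at most
\[ 32\cdot2^j\tau_j(3/2)^dF_e(U_e)\le C(3/4)^dM_e(U'_e-U_e),\]
by (\ref{eq:tau}). Summing over tiers proves (\ref{eq:pay}).

For (a), optimality of $x$ gives $\ip{\tilde x}y-\Psi_{G,U}(\tilde x)\le\Phi(y)-\Br$, with $x'=x$. Therefore
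\[ \Phi'(y+a)\le\Phi_{G',U}(y+a)\le\Phi(y)+\ip xa+\big(\ip{\tilde x-x}a-\Br\big)-\Omega ,\]
and (\ref{eq:stab}) and (\ref{eq:pay}) finish the proof.

For (b), optimality of $\tilde x$ and (\ref{eq:stab}) give
\[ \Phi'(y+\E b-b)\le\Phi_{G',U}(y+\E b)-\ip{\tilde x}b+Q .\]
Also $\Phi_{G',U}(y+\E b)\le\Phi(y)+\ip{\tilde x}{\E b}-\Omega$. The point $\tilde x$ is not random, so taking expectations and using (\ref{eq:pay}) finishes the proof.
\end{proof}

\begin{lem}\label{lem:trace}
Start from $G=U=0$, and call $\Update$ on the vectors $\xi_1,\dots,\xi_T$ of a design, with arbitrary arguments $y$. In the final state, both $\sum_eM_eU_e$ and $\Psi_{G,U}(w)$ are at most $CW^*$.
\end{lem}
\begin{proof}
Segment $e$ contributes at most $C(G_{k_e}+U_e)$ to $\psi'$. For $e\le q$ it contributes nothing below $\lambda_{i_{e+1}}$, and $\sum_p(w_p-\lambda_{i_{e+1}})^+\le Z_{i_{e+1}}\le4M_e$. Also $Z\le4M_{q+1}$. Hence $\Psi_{G,U}(w)\le C\sum_eM_e(G_{k_e}+U_e)$, and it suffices to bound this sum. We add the time to the notation.

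\emph{Bounding $U$.} Let $u=\fix\sum_tF_{t,e}$. Each increment of $U_e$ is at most $F_{t,e}(0)\le u+F_{t,e}(u)\le2u$. The increments made once $U_e\ge u$ total at most $u$. So $U_e(T)\le4u$. The sets attaining $F_{t,e}(u)$ are disjoint for different $e$. They form a schedule with $I_{k_e}=[T]$ and $d_{k_e}=u$. Thus $\sum_eM_eU_e\le4W^*$.

\emph{Bounding $G$.} We claim that for each tier $j$ and time $t_1$ there is $t_0\le t_1$ with
\begin{equation}\label{eq:back}
G_j(t_1)\le G_{j\oplus1}(t_0)+12u_j,\qquad u_j=\fix\sum_{t_0<t\le t_1}f_{t,j}.
\end{equation}
Let $\alpha(t)=G_j(t_1)-G_j(t)$ and $\beta(t)=G_j(t_1)-G_{j\oplus1}(t)$. Let $t_0$ be the last time in $[0,t_1]$ with $\beta\le2\alpha$; time $0$ has this property. For $t_0<t\le t_1$ we have $G_j(t)>G_{j\oplus1}(t)$, so the update rule gives
\[ \alpha(t-1)-\alpha(t)=f_{t,j}\big((\beta(t)-\alpha(t-1))^+\big)\le f_{t,j}(0)\le2u_j .\]
If $\alpha(t)>3u_j$, the argument of $f_{t,j}$ is at least $2\alpha(t)-\alpha(t)-2u_j\ge u_j$. Such steps therefore decrease $\alpha$ by at most $u_j$ in total. The next step decreases it by at most $2u_j$, and leaves at most $3u_j$. So $\beta(t_0)\le2\alpha(t_0)\le12u_j$, which is (\ref{eq:back}).

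Apply (\ref{eq:back}) to $j=k_e$ at time $T$, then to the next tier at time $t_0$, and so on. This gives correctly ordered intervals $I_j$ with $G_{k_e}(T)\le12\sum_ju_j$.

It remains to choose the sets. At time $t$, go through the tiers $j$ with $t\in I_j$ in increasing order. Let $H_{t,j}$ consist of $\lceil2^{j-1}\rceil$ unused coordinates among the $2^j$ with the largest $\E\phi_{u_j}(\xi_{t,i})$. This is possible because at most $\lfloor2^{j-1}\rfloor$ coordinates were used before. The function defining $d_j$ is then at least $u_j/2$ at $u_j$, so $d_j\ge u_j/2$. Thus $\sum_eM_eG_{k_e}\le24W^*$.
\end{proof}
All quantities above are homogeneous, so Lemma~\ref{lem:trace} also applies to three times a design.

\subsection{Completing the Upper Bound}
We may center the vectors of $S$. By (\ref{eq:dual}), $R_T(w,S)\le R_T(w^\top,S)+R_T(w^\bot,-S)$. It therefore suffices to show $R_T(w,S)\le CW^*$ for nonzero $w\ge0$ that vanishes beyond $\bar n$.

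Fix a process in (\ref{eq:dual}). Let $\mu_t=\E_{t-1}s_t$, and let $c_t$ be its $(\bar n+1)$-th largest coordinate. At least $n/2$ coordinates of $\mu_t$ are $\ge c_t$, and at least $n/2$ are $\le c_t$. So $|c_t|\le\frac2n\E_{t-1}\|s_t^+\|_1$, and $|c_t|\one\in2(A\cap B)$ by Lemma~\ref{lem:AB}.

Put $a_t=(s_t-c_t\one)^+\in3A$ and $\bar a_t=\E_{t-1}a_t$. Obtain $b_t\in3B$ from $(s_t-c_t\one)^-$ by multiplying each coordinate by the largest predictable factor in $[0,1]$ for which $\bar b_t:=\E_{t-1}b_t\le\bar a_t$. Then
\[ s_t-c_t\one\le a_t-b_t,\qquad\bar a_t-\bar b_t=(\mu_t-c_t\one)^+ .\]
The function $h_w$ is monotone and subadditive. Also $h_w((\mu_t-c_t\one)^+)=h_w(\mu_t-c_t\one)$, because $w$ vanishes beyond $\bar n$. So the expectation in (\ref{eq:dual}) is at most
\[ \E h_w\Big(\sum_t(a_t-\bar a_t)\Big)+\E h_w\Big(\sum_t(\bar b_t-b_t)\Big).\]

We run the updates along each of these two martingales, writing $y$ for the current sum. For the first, apply Lemma~\ref{lem:step}(a) at $y-\bar a_t$. Its maximizer $x$ is predictable, and $\Phi(y-\bar a_t)\le\Phi(y)-\ip x{\bar a_t}$. Hence the potential grows by at most $\ip x{a_t-\bar a_t}+C\Delta$, whose first term has mean zero. For the second, apply Lemma~\ref{lem:step}(b) to the conditional law of $b_t$. In both cases,
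\[ \E h_w(y_T)\le\E\big[\Phi_{G,U}(y_T)+\Psi_{G,U}(w)\big]\le\E\Big[C\sum_eM_eU_e+\Psi_{G,U}(w)\Big].\]
Along each sample path, the vectors $a_t/3$ form a reward design, and the conditional laws of $b_t/3$ define a penalty design. Lemmas~\ref{lem:trace} and~\ref{lem:sched} complete the proof. \qed

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $s\ge0$ has at least $n/2$ zeros, its average is at most $\frac2n\|(s^\circ)^-\|_1$. So $S\subseteq3A$. By Lemmas~\ref{lem:step}(a), \ref{lem:trace} and~\ref{lem:sched}, the regret is at most $CW_T(w,S)$.

Let $\delta=w_{\bar n}-w_{\bar n+1}$. By convexity and $w_n=0$, we have $w_{\bar n+1}\le\bar n\delta$, while the average of $w^\top$ is at least $\bar n\delta/4$. Hence $\Top_m(w)\le5\Top_m(w^\top)$ for all $m$. By (\ref{eq:cond}) and summation by parts, $W_T(w,S)\le10W_T(w^\top,S)$. Now apply the lower bound of Theorem~\ref{thm:main}, which is proved next.
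\end{proof}

\section{Proof of Theorem~\ref{thm:main}: The Lower Bound}\label{sec:lower}
Shift $w$ so that $w_{\bar n+1}=0$. We will use only that $w_p\ge0$ for $p\le\bar n$ and $w_p\le0$ for $p>\bar n$. The vector $(-w_{n+1-p})_p$ has the same property, so the argument also applies to it and $-S$, and that gives the term for $w^\bot$. Segments now refer to $w^\top$, which we may assume is nonzero. Fix a design and a schedule. We construct a process whose regret is a constant fraction of the value of the schedule.

\subsection{Matches}
To play \emph{$m$ matches at level $j$}, pair up $2m$ items. At each $t\in I_j$, pad the entries $(\xi_{t,i})_{i\in H_{t,j}}$ with zeros to a list of length $\max(m,2^j)$. Assign distinct, uniformly random entries of the list to the pairs. Within each pair, give the entry to a uniformly random player.

The \emph{score} of an item is the sum of the amounts it receives, minus their conditional expectations. For a penalty design the sign is reversed. A match is won by the player with the higher score during $I_j$, and ties are decided by a fair coin.

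\begin{lem}\label{lem:match}
Let $\eta_t$ be the entries assigned to one pair. If $\sum_t\E\phi_u(\eta_t)\ge u/2$, then the expected score of the winner is at least $u/12$, and that of the loser is its negative. For $m\le2^j$ this holds with $u=d_j$.
\end{lem}
\begin{proof}
The sum of the two scores has mean zero. Their difference is $\sum_t\eps_t\eta_t$, with independent fair signs. Let $\mu=\E\|\eta\|_2$. By Khintchine's inequality the winner's expected score is at least $\mu/(2\sqrt2)$. Let $\eta_{-t}$ be $\eta$ without its $t$-th entry. By independence and Jensen's inequality,
\[ \mu\ge\sum_t\E\frac{\eta_t^2}{\eta_t+\|\eta_{-t}\|_2}\ge\sum_t\E\frac{\eta_t^2}{\eta_t+\mu}\ge\frac12\sum_t\E\phi_\mu(\eta_t).\]
So either $\mu>u$, or $\mu\ge u/4$ by the hypothesis.
\end{proof}

\subsection{Arenas}
Keep the segments $e\le q$ in the most valuable residue class modulo $8$. The last segment is treated at the end. Let $P_e=2^{i_{e-2}}$, or $P_e=0$ if $e\le2$. Let $N_e=2^{j'}$, where $j'$ is the first level with $\lambda_{j'}\le\lambda_{\max J_e}/8$. The \emph{arena} of $e$ consists of the positions $P_e+1,\dots,P_e+N_e$ and the items with these numbers.

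Since $\lambda_{\max J_e}>64Z/n$, we have $8\cdot2^{\max J_e}\le N_e<n/4$. So arenas lie in the top half of the list. They are disjoint, because $e+8\le q$ implies $N_e\le2^{i_{e+4}}$ and hence $P_e+N_e\le P_{e+8}$.

Let $\bar w(m)$ be the average weight of the first $m$ positions of arena $e$. The positions before the arena have total weight at most $M_e/4$. Hence
\begin{equation}\label{eq:wbar}
\tfrac34\lambda_j\le\bar w(2^j)\le\lambda_j,\qquad\bar w(N_e)\le\lambda_j/8\qquad(j\in J'_e).
\end{equation}

At each step, a \emph{strategy} for arena $e$ has an \emph{active set} of at least $P_e$ of its items, determined by the past. It hands out some of the entries scheduled for $e$ to distinct active items. The assignment is independent of the realization of $\xi_t$, and all active items receive the same expected amount $\theta_e$. After time $T$ the strategy ranks the arena's items in the arena's positions. For reward designs, each active set ever used must form an initial stretch of this ranking. For penalty designs there is no restriction. Items outside the arenas keep their own positions.

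Let $X$ be the vector of scores and $\pi$ the final ranking. The \emph{profit} of the strategy is $\E\sum_iw_{\pi(i)}X_i$, summed over the items of the arena.

\begin{lem}\label{lem:real}
$R_T(w,S)$ is at least one third of the sum of the profits.
\end{lem}
\begin{proof}
Let $v_t$ be the vector of amounts handed out at time $t$. The sets $H_{t,j}$ are disjoint, so $v_t$ is a rearrangement of part of $\xi_t$. Thus $\bar v_t=\E_{t-1}v_t\in A$. For a penalty design, use $s_t=(\bar v_t-v_t)/3$. It is feasible by Lemma~\ref{lem:AB}, and has conditional mean zero.

For a reward design, order the items by number, but with the active set first within each arena. Give an item the value $\hat\theta_i=\max\theta_e$, where the maximum is over arenas whose active set contains that item or comes after it ($0$ if there is none). Then $\hat\theta\ge\bar v_t$, and $\hat\theta$ is nonincreasing along $\pi$.

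An active set has at least as many items as precede it. So for every $x\geq0$, at most twice as many coordinates exceed $x$ in $\hat\theta$ as in $\bar v_t$. Hence $\Top_m(\hat\theta)\le2\Top_m(\bar v_t)$ for all $m$, and $\hat\theta\in2A$. Use $s_t=(v_t-\bar v_t+\hat\theta)/3$, which lies in $A$ and has conditional mean $\hat\theta/3$.

In both cases $h_w(\E_{t-1}s_t)=\ip{w_\pi}{\E_{t-1}s_t}$ for all $t$. So (\ref{eq:dual}) is at least $\frac13\E\ip{w_\pi}X$.
\end{proof}

Call a strategy \emph{static} if its active set is fixed and its steps are independent. Suppose that the first $N$ items of the arena include the active set and may be ranked freely. Put the $m$ highest scorers among them first, and order each of the two groups at random. The scores have total expectation zero, and the second group has average weight at most $\bar w(N)$. So
\begin{equation}\label{eq:static}
\text{profit}\ge(\bar w(m)-\bar w(N))\,\E\Top_m(X),
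\end{equation}
where $\Top_m$ is taken over these $N$ items.

\subsection{A Single Level}
\begin{lem}\label{lem:single}
For each $j\in J'_e$ there is a static strategy with profit at least $cM_ed_j$.
\end{lem}
\begin{proof}
Let $V=2^jd_j$, which we may assume is positive. It suffices to earn $c\lambda_jV=cZ_jd_j$. For a penalty design, play $2^j$ matches, and use (\ref{eq:static}) with $m=2^j$ and $N=N_e$, together with Lemma~\ref{lem:match} and (\ref{eq:wbar}).

Now consider a reward design. The entries $a$ scheduled for level $j$, over all times, satisfy $\sum_a\phi_{d_j}(a)=V$. Let $m'$ be the least power of two with $\bar w(m')\le\lambda_j/2$. Then $m'>2^j$ and $\bar w(m')\ge\lambda_j/4$, so $m'\le N_e/2$. Let $\Sigma$ be the sum of the $m'$ largest entries, or of all entries if there are fewer.

\emph{Case $\Sigma\ge V/2$.} Make the whole arena active. Hand out only these entries, at each step to distinct uniformly random items. At most $m'$ items receive anything, so $\Top_{m'}(X)=\Sigma(1-m'/N_e)\ge V/4$. By (\ref{eq:static}) the profit is at least $\lambda_jV/32$.

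\emph{Case $\Sigma<V/2$.} The remaining entries satisfy $a\le V/m'$ and $\sum a^2\ge Vd_j/2$. The differences $\bar w(m)-\bar w(2m)$, over powers of two $m\in[2^j,m')$, sum to at least $\lambda_j/4$. So for one such $m$,
\[ \bar w(m)-\bar w(2m)\ge\tfrac1{16}\lambda_j\sqrt{2^j/m}.\]
Play $m$ matches, and let $u=V/\sqrt{2^jm}\ge V/m'$. For each pair,
\[ \sum_t\E\phi_u(\eta_t)=\frac1m\sum_a\phi_u(a)\ge\frac{Vd_j}{2mu}=\frac u2 .\]
By Lemma~\ref{lem:match} and (\ref{eq:static}) with $N=2m$, the profit is at least $\lambda_jV/192$.
\end{proof}

\subsection{The Knockout Tournament}
Lemma~\ref{lem:single} handles the flat segments $e\le q$. Let $e$ be steep. For $j\in J_e$, let $\Gamma_j$ be the weight of the first $2^j$ positions of the arena minus the weight of the next $2^j$. Call $j$ \emph{good} if $\Gamma_j\ge M_e/4$.

The first of these weights is at least $3M_e/4$. For $j\le\max J_e-2$, the second groups of positions are disjoint subsets of $(2^{k_e},2^{\max J_e}]$, which has weight less than $M_e$. At most one of them weighs more than $M_e/2$. So at most three levels are not good.

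Play a round of $2^j$ matches at each good level $j$, from the highest level to the lowest. The players of each later round are drawn and paired uniformly at random from the winners of the preceding round. The sets of players and winners are nested. Rank the items so that each of these sets is an initial stretch, and otherwise at random.

Given the history up to the end of round $j$, each of its winners ends in a uniformly random one of the first $2^j$ positions. Each of its losers ends in a uniformly random one of the next $2^j$. By Lemma~\ref{lem:match}, the round contributes at least $\Gamma_jd_j/12\ge M_ed_j/48$ to the profit.

Either this tournament, or Lemma~\ref{lem:single} applied to a level that is not good, earns $cM_e\sum_{j\in J_e}d_j$. By Lemma~\ref{lem:real}, $R_T\ge c\sum_{e\le q}M_e\sum_{j\in J_e'}d_j$.

For the last segment we use a separate process, consisting of $2^L$ matches at level $L$. Define $s_t$ as in Lemma~\ref{lem:real}, but with $\hat\theta=\theta\one$, where $\theta$ is the expected amount per player. This vector lies in $2A$, since more than half of the items play. All conditional means are now constant vectors. Rank the winners first, and put the losers in the last $2^L$ positions, where $w\le0$. This gives $R_T\ge M_{q+1}d_L/36$.

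Thus $R_T\ge cW^*$, and Lemma~\ref{lem:sched} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:iid}}
\begin{lem}\label{lem:resample}
Let $h$ be sublinear, and let $X_1,\dots,X_T$ be independent centered random vectors. Let $X'_1,\dots,X'_T$ be i.i.d.\ from the uniform mixture of their laws. Then $\E h(\sum X'_t)\ge\frac12\E h(\sum X_t)$.
\end{lem}
\begin{proof}
Condition on the sampled indices and delete repetitions. By Jensen's inequality this does not increase the expectation. What remains is distributed as $\sum_t\delta_tX_t$, where the indicators $\delta_t$ are independent of the $X_t$ and have a common mean of at least $1/2$. Apply Jensen's inequality to $\delta$, and note that $\E h(\sum X_t)\ge0$.
\end{proof}

Suppose all strategies in Lemma~\ref{lem:real} are static, and let $\Pi$ be the set of permitted final rankings. Every $\pi\in\Pi$ is optimal for every $\E s_t$, and hence for their average. Draw the feedback i.i.d.\ from the mixture of the laws of the $s_t$. Applying Lemma~\ref{lem:resample} to $s_t-\E s_t$ and $h(y)=\max_{\pi\in\Pi}\ip{w_\pi}y$ shows that $\Riid_T$ is at least one sixth of the total profit. The same applies to the process for the last segment. So only the tournament needs to be replaced.

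Let $e$ be steep. By the definition of $\rho=\rho(w)$, we have $|J_e|\le1+\log\rho$. Split $J_e$ into the single levels $k_e$ and $k_e+1$ and the batches $J_e\cap[k_e+r,k_e+2r)$ for $r=2,4,8,\dots$. There are at most $2+\log\log\rho$ nonempty parts. Lemma~\ref{lem:single} handles the single levels. It suffices to give, for each nonempty batch, a static strategy with profit $cM_e\sum_{j\in\text{batch}}d_j$.

Let $m=2^{k_e}$. Fix $m2^r$ pairs, and let the same pairs play at every level of the batch. Divide them into $m$ groups of $2^r$ pairs, and set one pair of each group aside. In each group, select the first player of one of the other pairs if that player won at all levels of the batch. If there is no such player, select the first player of the pair set aside.

Condition on the entries assigned to the pairs, and on the absolute score difference in every match. The outcomes of the matches are then independent fair coins. So a player who won at all levels is found with probability at least $1-(1-2^{-r})^{2^r-1}\ge1/2$, and the selection is independent of the conditioning. The pair set aside contributes zero in expectation. By Lemma~\ref{lem:match}, $\E\Top_m(X)\ge m\sum_jd_j/24$.

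Let $N=2m2^r$. Since $k_e+r\in J_e$ and $e$ is steep, $\bar w(N)\le\lambda_{k_e+r}\le2^{1-r}\lambda_{k_e}\le\lambda_{k_e}/2$. By (\ref{eq:wbar}) and (\ref{eq:static}), the profit is at least $M_e\sum_jd_j/96$.

Choosing the best part in each arena gives $\Riid_T\ge cW^*/\log\log\rho$ for each half of the list. The theorem now follows from Theorem~\ref{thm:main}. \qed

\section{Proof of Theorem~\ref{thm:gap}}\label{sec:gap}
We tie together many tournaments that run on different time scales. An i.i.d.\ source may focus on one batch of one tournament, but it cannot do so on all time scales at once.

Let $\Lambda$ be the largest power of two with $12\cdot4^\Lambda\le\log n$. Let $Q_1,\dots,Q_N$ be the dyadic subintervals of $[0,1)$ of length greater than $2^{-\Lambda}$, so that $N=2^\Lambda-1$. Split each $Q_k$ into $\Lambda$ equal \emph{pieces} $Q_k^\Lambda,\dots,Q_k^1$, from left to right. Put
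\[ \beta=2^{2^{\Lambda+1}},\qquad m_k=\beta^{6k},\qquad w=\sum_{k=1}^N\frac{\beta^k}{m_k}\one_{[m_k]} .\]
Note that $\beta^{6N+6}\le n$. For $\theta\in[0,1)$, let $s^\theta=\sum_ks^{\theta,k}$, where $s^{\theta,k}=0$ if $\theta\notin Q_k$. If $\theta\in Q_k^l$, then $s^{\theta,k}$ equals
\[ \alpha_{k,l}=\beta^{-k}|Q_k|^{1/2}2^{-l/2}\quad\text{on the coordinates in }\big[m_k2^{2^l},\,m_k2^{2^{l+1}}\big),\]
and zero elsewhere. Let $S$ consist of all permutations of the finitely many vectors $s^\theta$.

\paragraph{The adversarial regret.} The vectors $s^\theta$ are nonnegative and have at most $n/2$ nonzero coordinates. As in the proof of Theorem~\ref{thm:alg}, $\xi_t=s^{(t-1)/T}/3$ is a design. Fix $k$. Divide the times that fall in $Q_k^l$ equally among the $2^l$ levels on which $s^{\theta,k}$ is supported, taking higher levels first. For large $T$ this gives
\[ K_{\log m_k}\ge c\sum_{l=1}^\Lambda2^l\alpha_{k,l}\sqrt{\frac{T|Q_k|}{\Lambda2^l}}=c\beta^{-k}|Q_k|\sqrt{\Lambda T}.\]
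We have $m_kw_{m_k}\ge\beta^k$ and $\sum_k|Q_k|=\Lambda$. Theorem~\ref{thm:main} gives $R_T\ge c\Lambda\sqrt{\Lambda T}$.

\paragraph{The i.i.d.\ regret.} Represent a source as a random permutation of $s^\theta$, where $\theta$ has law $\nu$. The joint law is arbitrary, and we also allow arbitrary random signs on the coordinates. Let $X^k$ be the centered sum of $T$ samples of the $k$-th component, and let $X=\sum_kX^k$. The expectation in (\ref{eq:dual}) is at most
\begin{equation}\label{eq:cross}
\E h_w(|X|)\le\sum_{k,k'}\frac{\beta^k}{m_k}\E\Top_{m_k}(|X^{k'}|).
\end{equation}

Component $k'$ has at most $\beta m_{k'}$ nonzero entries, each of size at most $\beta^{-k'}$. For $k'<k$, the bound $\Top_m\le\sqrt m\|\cdot\|_2$ shows that the term is at most $\beta^{1/2-2(k-k')}\sqrt T$. For $k'>k$, the bound $\Top_m\le m\|\cdot\|_\infty$ and Hoeffding's inequality show that it is at most $C\sqrt{T\log n}/\beta$. Since $\log n<12\cdot16^\Lambda$, the terms with $k\ne k'$ total at most $C\sqrt T$.

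Now let $k'=k$ and $m=m_k$. Let $Q_k^*$ be the piece of $Q_k$ with the largest $\nu$-measure, and put $\sigma^2=\beta^{-2k}|Q_k|\nu(Q_k^*)$. Let $\sigma_1^2\ge\sigma_2^2\ge\cdots$ be the second moments of the coordinates of one sample of component $k$. Bounding the sum of the $p$ largest gives
\[ \sigma_p^2\le\sigma^2\sum_l2^{-l}\min\big(1,\,2^{2^{l+1}}m/p\big)\le\frac{C\sigma^2}{\log(2+p/m)} .\]
For the last step, split the sum according to whether $2^{2^{l+1}}\ge\sqrt{p/m}$.

By Bernstein's inequality, the corresponding coordinate $X^k_p$ satisfies
\[ \Pr(|X^k_p|>x)\le2\exp(-x^2/(4T\sigma_p^2))+2\exp(-3x/8).\]
Take $u=C'\sigma\sqrt T$ with $C'$ large. Integration gives $\E(|X_p^k|-u)^+\le Cu(2+p/m)^{-2}+6$. Hence
\[ \E\Top_m(|X^k|)\le mu+\sum_p\E(|X^k_p|-u)^+\le Cmu+6n .\]
So (\ref{eq:cross}) is at most $C\sqrt T\big(1+\sum_k\sqrt{|Q_k|\nu(Q_k^*)}\big)+C_n$, where $C_n$ depends only on $n$.

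\begin{lem}\label{lem:pack} $\sum_k\sqrt{|Q_k|\nu(Q_k^*)}\le6\sqrt\Lambda$.\end{lem}
\begin{proof}
For every dyadic interval $J$ we have $\sum_{k:Q_k^*\subseteq J}|Q_k^*|\le3|J|$. Indeed, the $Q_k\subseteq J$ have at most $\Lambda$ different lengths, and each length contributes at most $|J|/\Lambda$. The $Q_k\supsetneq J$ have distinct dyadic lengths, so they contribute at most $2|J|$.

Let $\omega_k=\nu(Q_k^*)/|Q_k^*|$. The maximal intervals among the $Q_k^*$ with $\omega_k>y^2$ are disjoint, so their total length is at most $\min(1,y^{-2})$. Therefore
\[ \sum_k|Q_k^*|\sqrt{\omega_k}=\int_0^\infty\sum_{k:\omega_k>y^2}|Q_k^*|\,dy\le3\int_0^\infty\min(1,y^{-2})\,dy=6 .\]
Multiply by $\sqrt\Lambda$.
\end{proof}

Thus $\E h_w(|X|)\le C\sqrt{\Lambda T}+C_n$ for every source and every $T$. This proves the bound on $\Riid_T$.

Finally, let $\mu$ be the mean of the source and $x^*$ the best action for $\mu$. Let $X(t)$ be the centered sum of the first $t$ samples. The leader $x_{t+1}$ satisfies $t\ip{x^*-x_{t+1}}\mu\le\ip{x_{t+1}-x^*}{X(t)}$. So the expected regret of following the leader is at most
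\[ C_n+\E h_w(X(T))+\sum_{1\le t<T}\frac{\E h_w(X(t))}t ,\]
which is at most $C\sqrt{\Lambda T}$ for large $T$. \qed

\section{Proof of Theorem~\ref{thm:norms}}
We may assume that neither set is $\{0\}$. Then $\|y\|=\max_{x\in\mathcal X}\ip xy$ is a symmetric norm. Scale it so that the coordinate vectors have norm $1$. We use the symmetrization bound of \cite{RST}, valid for any compact action set and feedback set:
\begin{equation}\label{eq:seq}
R_T(\mathcal X,S)\le2\sup\E\max_{x\in\mathcal X}\ip xM,\qquad M=\sum_t\eps_ts_t .
\end{equation}
Here the $\eps_t$ are independent fair signs, and $s_t\in S$ is a function of $\eps_1,\dots,\eps_{t-1}$.

For a sequence $s_1,\dots,s_T$, let $Y_i=\sum_t\eps'_{t,i}s_{t,i}$ with fresh independent signs, and write $\E'$ for expectation over these signs. Scale $S$ so that the supremum of $\E'\|Y\|$ over all sequences is $1$. By Lemma~\ref{lem:resample}, $\Riid_T\ge1/2$. It remains to show that $\E\|M\|\le C\log\log(n+16)$.

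\paragraph{Stretches.} Let $\bar p$ be the least power of two with $2^{\bar p}\ge n$. Below, $p$ ranges over the powers of two in $[1,\bar p]$, and $v$ over those in $(1/(2n),2\bar p]$. Define
\[ \kappa_i(t,p)=p\cdot\fix\Big(u\mapsto\frac1p\sum_{t'\le t}\phi_u(|s_{t',i}|)\Big).\]
Thus $\kappa_i(t,p)\le v$ exactly when $\sum_{t'\le t}\phi_{v/p}(|s_{t',i}|)\le v$. The quantity $\kappa_i(t,p)$ is predictable, and nondecreasing in $t$ and $p$. Also $\kappa_i(T,1)=(\sum_ts_{t,i}^2)^{1/2}\le2\E'|Y_i|\le2$, and $\kappa_i(T,p)\le2p$.

The \emph{stretch of type $(v,p)$} of coordinate $i$ is the set of times with $\kappa_i(t,p)\le v<\kappa_i(t,2p)$. The second inequality is dropped for $p=\bar p$. The \emph{heavy stretch of type $v$} is the set of times with $v/2<\kappa_i(t,1)\le v$, and for it we put $p=1$. For a fixed $v$, the stretches of types $(v,p)$ and the heavy stretches of types $v'>v$ partition $[T]$.

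For each type, number the coordinates in the order in which their stretches begin, breaking ties by index. Let $\zeta_r$ be the sum of $\eps_ts_{t,i}$ over the $r$-th stretch, or $0$ if there is none. This is a sum of signs with predictable coefficients. Since $\ln\cosh x\le\min(|x|,x^2)$, the exponential supermartingale gives $\E\exp(p|\zeta_r|/v-p)\le2$. Hence
\[ \Theta=3+\sum_{\text{types}}\sum_{r\le n}\frac1r\exp(p|\zeta_r|/v-p)\quad\text{satisfies}\quad\E\Theta\le C\log^3n .\]
If a type has at most $N$ nonempty stretches and $m\le\min(N,n)$, then Jensen's inequality gives
\begin{equation}\label{eq:top}
\Top_m(|\zeta|)\le mv\Big(1+\frac{\ln(\Theta N/m)}p\Big).
\end{equation}

\paragraph{Comparing top sums.} Fix a sample path and $m$. Let $v$ be the least value such that, for every $p$, at most $m2^p$ coordinates have $\kappa_i(T,p)>v$. Type $(v,p)$ then has at most $m2^{2p}$ stretches. Let $\Xi=\log\log(n+16)+\ln\Theta$. By (\ref{eq:top}), these types contribute at most $C\Xi mv$ to $\Top_m(|M|)$.

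For a heavy type $v'>v$, apply (\ref{eq:top}) with both $m$ and $N$ replaced by the number of coordinates with $\kappa_i(T,1)>v'/2$. Summing over $v'$, the heavy types contribute at most
\[ C\Xi\sum_{i:\kappa_i(T,1)>v}\kappa_i(T,1)\le C\Xi\,\E'\Top_m(|Y|),\]
because the sum has at most $2m$ terms.

To bound $mv$, we use Montgomery-Smith's theorem \cite{MS}. For all $a\in\R^T$ and $x>0$,
\[ \Pr\Big(\sum_t\eps_ta_t\ge c\inf_{a=a'+a''}\big(\|a'\|_1+x\|a''\|_2\big)\Big)\ge c\exp(-Cx^2).\]
Take $a_t=s_{t,i}$. The inequality $\phi_u(|a_t|)\le2|a_t'|+4(a_t'')^2/u$ gives $\kappa_i(T,p)\le4(\|a'\|_1+\sqrt p\|a''\|_2)$. With $x$ a small multiple of $\sqrt p$, we get $\Pr(|Y_i|\ge c\kappa_i(T,p))\ge c2^{-p}$.

Either $v\le1/n$, or for some $p$ more than $m2^p$ coordinates have $\kappa_i(T,p)>v/2$. In the second case, independence of the $Y_i$ gives $\E'\Top_m(|Y|)\ge cmv$. Therefore, for all $m$,
\[ \Top_m(|M|)\le C\Xi\big(\E'\Top_m(|Y|)+m/n\big).\]
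Let $Y^*$ be the decreasing rearrangement of $|Y|$. By majorization, $\|M\|\le C\Xi\,\|\E'Y^*+\one/n\|\le2C\Xi$. Since $\E\ln\Theta\le\ln\E\Theta$, the upper bound follows.

\paragraph{Sharpness.} Close the sets $\mathcal P(w)$ and $S$ of Section~\ref{sec:gap} under sign changes. Their i.i.d.\ regret is at most $C\sqrt{\Lambda T}$ for large $T$, since (\ref{eq:cross}) allowed signs. The processes $\eps_ts_t$ in (\ref{eq:seq}) are now available to the adversary, and have conditional mean zero. So the adversarial regret is at least $R_T(w,S)/2\ge c\Lambda\sqrt{\Lambda T}$. \qed

\section{Signed Feedback and Future Work}
Lemma~\ref{lem:step}(b) uses the conditional law of the penalties. That law is available in (\ref{eq:dual}), but not to an online algorithm. This is why our general upper bound is not constructive.

\begin{prob}
Given a separation oracle for $\conv S$, can the rate of Theorem~\ref{thm:main} be attained in polynomial time for all weights and all signed families?
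\end{prob}

Theorem~\ref{thm:norms} locates the regret for symmetric norms within a factor of $\log\log n$, whereas Theorem~\ref{thm:main} locates it for permutahedra within a constant.

\begin{prob}
Is there a formula like (\ref{eq:W}) that is correct up to a constant for every pair of symmetric norms?
\end{prob}

\end{document}
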